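# Beyond Expected Scores: How Often Do the True Predictive Correlations Win?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior predictive correlations can be benchmarked by giving all models the same marginals and ranking their joint likelihoods. This is justified in expectation, but a rank is computed from one test set. We ask how often the true correlations outrank a rival whose expected score is $\kappa$ nats lower. For Gaussian data and exact reference marginals, we find the worst-case probability for every $\kappa$, over all test set sizes and all choices of batches. We also find the best case for a single batch. A wrong model can win on most test sets precisely when $\kappa$ is below a constant $\kappa_1\approx0.846$. Pooling $T$ independent test sets before ranking lowers this threshold to about $4/(9T^2)$. The proofs rest on a comparison theorem that reduces any Gaussian quadratic polynomial to a single squared Gaussian. It also gives the exact range of the tail probability of such a polynomial in terms of its Chernoff bound, which covers misspecified reference models.

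## 1 Introduction

Decisions such as which label to query next depend on the correlations between a model's predictions at different inputs. Wang, Sun and Grosse (2021) proposed to evaluate these *posterior predictive correlations* by the *cross-normalized log-likelihood* (XLL). Each candidate supplies a correlation matrix, a reference model supplies means and variances, and the resulting Gaussian is scored on batches of test points. They showed that with accurate reference marginals, the expected XLL measures the divergence from the true correlations.

Their main table, however, reports XLLR, the average *rank* under XLL. An expected rank depends on the probability that one model outscores another, which their theorem does not address. For general distributions, an advantage in expectation gives no lower bound on this probability. A rival that assigns far too little mass to a rare event can have any divergence and still win whenever that event does not occur.

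In this paper we determine what the advantage implies for Gaussians. The worst case, in every dimension, is a rival that is overconfident in one direction and correct in all others. This gives an explicit curve (Theorem 1), which remains sharp although XLL forces the two models to share their marginals (Proposition 2). For an arbitrary reference model, we obtain sharp bounds in terms of the Chernoff exponent (Theorem 3).

We then apply these results to the benchmark. We find the smallest gap that XLLR is guaranteed to resolve, and show that XLLR can reverse the true order of any number of models on arbitrarily large test sets. Averaging independent scores before ranking them shrinks the unresolved range quadratically.

## 2 Setup

**Notations.** Let $g$ be a standard normal variable. A *quadratic variable* is a real polynomial of degree at most two in finitely many jointly Gaussian variables. It may be indefinite and may contain linear terms. It has no atoms unless it is constant. We write $\bar X_T$ for the average of $T$ independent copies of $X$, and set
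$$F_T(x)=P(\chi^2_T\le Tx),\qquad h(c)=\frac{c-1-\log c}{2},\qquad \ell(c)=\frac{\log c}{c-1}.$$
With $\ell(1)=1$, the function $\ell$ is strictly decreasing on $(0,\infty)$, and
$$h(c)=\tfrac12(c-1)(1-\ell(c)).\tag{1}$$
For $\kappa>0$, let $c_-(\kappa)<1<c_+(\kappa)$ be the two solutions of $h(c)=\kappa$. Finally, let
$$L_c=\tfrac12\big((c-1)g^2-\log c\big).$$
This is the log-likelihood ratio of $\mathcal N(0,1)$ to $\mathcal N(0,1/c)$ under the former. Its mean is $h(c)$.

**XLL and XLLR.** The test labels $y\in\mathbb R^n$ are Gaussian with correlation matrix $C$. All correlation matrices are positive definite. The batches $B_1,\dots,B_N$ contain $b$ test points each. They may overlap, but they do not depend on $y$. The top-correlated batches of Wang et al. are of this kind.

For a candidate $C'$, let $q_B$ be the Gaussian density on batch $B$ with the reference marginals and the correlations $C'$. Then
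$$\mathrm{XLL}(C')=\frac1N\sum_{i=1}^N\log q_{B_i}(y_{B_i}).$$
The rank of a candidate is the number of candidates with higher XLL. XLLR averages this rank over reference models and runs.

**The score difference.** The difference $L$ between two candidates' scores is a quadratic variable. Suppose that the reference marginals are exact and that the first candidate is the *oracle* $C$, with batch densities $p_B$. Then the *gap*
$$\kappa=EL=\frac1N\sum_i\mathrm{KL}(p_{B_i}\|q_{B_i})$$
is the batch average of the LogDet divergence used by Wang et al. Convexity gives $e^{-L}\le\frac1N\sum_i q_{B_i}/p_{B_i}$. Hence
$$Ee^{-L}\le1,\quad\text{with equality for a single batch.}\tag{2}$$

## 3 Bounding the Win Probability

### 3.1 If the Reference Marginals Are Exact

The case $T=1$ of the following theorem governs XLLR. Larger $T$ corresponds to pooling independent test sets.

**Theorem 1.** *Let $L$ be a quadratic variable with $EL=\kappa>0$, and let $T\ge1$ be an integer.*

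*(a) If $Ee^{-L}\le1$, then*
$$P(\bar L_T>0)\ \ge\ 1-F_T\big(\ell(c_+(\kappa))\big).$$

*(b) If $Ee^{-L}=1$, then*
$$P(\bar L_T>0)\ \le\ F_T\big(\ell(c_-(\kappa))\big).$$

*Equality holds for $L=L_{c_+(\kappa)}$ and $L=L_{c_-(\kappa)}$, respectively.*

By (2), part (a) applies to XLL with any batches. Both parts apply to the log-likelihood ratio of any two nondegenerate Gaussians, whatever their means, covariances and dimension.

| Gap $\kappa$ (nats) | 0.01 | 0.1 | 0.5 | 1 | 2 | 10 |
|---|---|---|---|---|---|---|
| Lower bound (a) | 0.341 | 0.389 | 0.465 | 0.512 | 0.568 | 0.711 |
| Upper bound (b) | 0.707 | 0.762 | 0.861 | 0.922 | 0.975 | >0.999 |

*Table 1: Sharp bounds on the probability that the oracle wins on one test set.*

Two correlation matrices cannot differ by a matrix of rank one, so one might hope that cross-normalization improves these bounds. It does not.

**Proposition 2.** *Fix $\kappa$ and $T$, and consider single-batch XLL problems with exact reference marginals and gap $\kappa$. The two bounds of Theorem 1 are the infimum and supremum of the oracle's win probability in each of the following classes:*

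*(i) problems with any fixed batch size $b\ge2$;*

*(ii) problems of arbitrary batch size in which the rival reports the identity matrix.*

### 3.2 If the Reference Marginals Are Wrong

With a misspecified reference, (2) can fail. The score difference between any two candidates is still quadratic, however, and its moment generating function is explicit. The next result converts that function into sharp bounds.

**Theorem 3.** *Let $L$ be a quadratic variable with $EL>0$ and $P(L<0)>0$. Let $I=-\inf_{s>0}\log Ee^{-sL}$ be its Chernoff exponent. Then for every integer $T\ge1$,*
$$1-F_T\big(c_+(I)\big)\ \le\ P(\bar L_T<0)\ \le\ F_T\big(c_-(I)\big).$$
*Equality holds for $L=c_+(I)-g^2$ and $L=g^2-c_-(I)$, respectively.*

**Remark 1.** For $T=1$, this says that a tail of a quadratic variable lies between the two tails of $\chi^2_1$ that have the same Chernoff bound. As $I\to\infty$, the lower and upper bounds are asymptotic to
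$$\frac{e^{-I}}{I\sqrt{2\pi e}}\qquad\text{and}\qquad\sqrt{\frac2{\pi e}}\,e^{-I}.$$

Theorem 3 also limits the margin by which the oracle can lose.

**Corollary 4.** *If $L$ is quadratic and $Ee^{-L}\le1$, then $P(L<-\delta)\le F_1(c_-(\delta))$ for every $\delta>0$. Equality holds for $L=L_c$ with $c=1/c_-(\delta)$.*

**Remark 2.** For example, a wrong Gaussian model is favored by a likelihood ratio above 8 with probability at most $0.061$, in any dimension. Markov's inequality gives $0.125$.

### 3.3 Reduction to One Squared Gaussian

Let $Y_x=(x-g^2)/2$. Its cumulant generating function is
$$k_x(s)=\tfrac12\big(xs-\log(1+s)\big)\quad(s>-1),\qquad k_x(s)=+\infty\quad(s\le-1).$$
For $x>0$, the minimum is $-h(x)$, attained at $s=1/x-1$. The following comparison is proved in Appendix A.

**Theorem 5.** *Let $X$ be quadratic with $EX<0$ and $P(X>0)>0$, and let $K(s)=\log Ee^{sX}$.*

*(i) If $0<x<1$ and $P(\bar X_T>0)>F_T(x)$, there are $a>0$ and $x'\in(x,1)$ such that $K(s)\ge k_{x'}(as)$ for all $s\ge0$.*

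*(ii) If $x>1$ and $P(\bar X_T>0)<1-F_T(x)$, there are $a>0$ and $x'>x$ such that $K(s)\le k_{x'}(-as)$ for all $s\ge0$.*

We now deduce the results above, taking $X=-L$. The stated equality cases follow by substitution.

*Proof of Theorem 1.* Write $c_\pm=c_\pm(\kappa)$.

(a) The claim is trivial if $P(X>0)=0$. Otherwise, suppose it fails, and apply Theorem 5(i) with $x=\ell(c_+)$. At $s=1$ we have $k_{x'}(a)\le K(1)\le0$. Thus $\ell(1+a)\ge x'>\ell(c_+)$, and so $a<c_+-1$. Comparing derivatives at $s=0$ and using (1) gives the contradiction
$$\kappa\le\tfrac12a(1-x')<\tfrac12(c_+-1)(1-x)=\kappa.$$

(b) Since $Ee^X=1$ and $EX<0$, we have $P(X>0)>0$. Suppose the claim fails, and apply Theorem 5(ii) with $x=\ell(c_-)$. At $s=1$ we have $k_{x'}(-a)\ge0$. So either $a\ge1$ or $\ell(1-a)\ge x'>\ell(c_-)$. In both cases $a>1-c_-$. Comparing derivatives at $s=0$ gives the contradiction
$$\kappa\ge\tfrac12a(x'-1)>\tfrac12(1-c_-)(x-1)=\kappa.\qquad\square$$

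*Proof of Theorem 3.* The assumptions give $0<I<\infty$. If the upper bound fails, apply Theorem 5(i) with $x=c_-(I)$ and minimize over $s>0$. This gives $-I\ge-h(x')>-h(x)=-I$. If the lower bound fails, Theorem 5(ii) with $x=c_+(I)$ gives $-I\le-h(x')<-h(x)=-I$. Both are impossible. $\square$

*Proof of Corollary 4.* We may assume $P(L<-\delta)>0$. By Jensen's inequality, $L+\delta$ has positive mean. Taking $s=1$ shows that its Chernoff exponent is at least $\delta$. Now apply Theorem 3 and use that $c_-$ is decreasing. $\square$

## 4 Related Works

**Comparing forecasts.** Wang et al. (2021) analyze the expected XLL. Fissler and Hoga (2024) show that copulas admit strictly consistent scores when the marginals are known, but not in general. Both results concern expectations. That contests can reward overconfident forecasts is known (Lichtendahl and Winkler, 2007).

**Misleading likelihood ratios.** The bound $P(L\le-\delta)\le e^{-\delta}$ underlies competitive optimality in coding (Cover, 1991), but it is vacuous at $\delta=0$. Royall (2000) gives the sharp bound $\Phi(-\sqrt{2\delta})$ for normal models that differ only in their means. Corollary 4 gives the sharp bound over all pairs of Gaussians. Samandar et al. (2026) stress that when covariances differ, the KL divergence does not determine the law of the likelihood ratio. Theorem 1 shows exactly how far it determines the probability that the true model is favored.

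**Tails of quadratic forms.** Székely and Bakirov (2003) find the extremal tails of nonnegative forms with a given mean. Paindaveine and Van Bever (2019) find the smallest probability that a traceless form is nonnegative, which tends to $P(g^2>1)\approx0.317$ as the dimension grows. This is the limit of our lower curve as $\kappa\to0$, and we claim no novelty for that constant. Our bounds hold at every positive gap and allow indefinite, noncentral forms. Inequalities of Hanson–Wright type bound the moment generating function and then apply Chernoff's inequality (Laurent and Massart, 2000; Skórski, 2027). For Gaussian inputs, Theorem 3 gives the exact range of the loss in that second step.

**Contour methods.** Integration along a path of steepest descent is a standard way to compute these distributions (Rice, 1980; Ahmed et al., 2026). Tang (2024) used a contour on which the integrand is real to bound sections of the simplex. Our contour is the one from the Wiener–Hopf theory of Rogers (1983) and Kwaśnicki (2019), and its equation has the form studied by Biane (1997). Lemmas 6 and 7 are versions of these known tools, proved here for completeness. The step we add is the comparison of generating functions in Lemma 9.

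## 5 Consequences for the Benchmark

### 5.1 What Gap Can XLLR Resolve?

Define $\kappa_T=h(c)$, where $c>1$ solves $\ell(c)=\operatorname{median}(\chi^2_T)/T$. By Theorem 1, the oracle beats every rival with gap above $\kappa_T$ with probability greater than $1/2$. By Proposition 2, for every gap in $(0,\kappa_T)$ there is a problem in which the rival wins with probability greater than $1/2$.

For one test set, $c\approx4.103$ and
$$\kappa_1\approx0.846.$$
Guaranteeing a win probability of 95% takes a gap of about 958 nats. For two Gaussians that differ only in their means, about 5.4 nats suffice.

For scale, the XLL values reported by Wang et al. for their four leading models differ by at most 0.13 on each dataset. This does not show that their ranking is wrong. It shows that gaps of this size cannot by themselves justify it.

### 5.2 Does a Larger Test Set Help?

It need not help, because all test labels come from one draw of the underlying function. The next result allows the batch size $b=5$ of Wang et al., together with their condition that the smallest eigenvalue is not much below one.

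**Proposition 10.** *Fix $b\ge2$, $M\ge2$ and $\lambda\in(0,1)$. For every sufficiently large multiple $n$ of $b$, there is a problem with $n$ test points, top-correlated batches of size $b$, and $M$ candidates including the oracle, with the following properties. Every candidate has exact marginals and smallest eigenvalue at least $\lambda$. The order from best to worst under expected XLLR is exactly the reverse of the order under expected XLL.*

The proof is in Appendix B.

### 5.3 Should Scores Be Pooled Before Ranking?

Suppose that $T$ independent copies of the test labels are available. Averaging their ranks only estimates the win probability on a single test set, so the threshold stays at $\kappa_1$. Averaging their scores first lowers it to $\kappa_T$.

Since $\operatorname{median}(\chi^2_T)=T-\frac23+o(1)$, the defining equation gives $c-1\sim4/(3T)$. Therefore
$$\kappa_T\sim\frac4{9T^2}.$$
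Already $\kappa_{10}\approx0.0047$. Independent problems with different distributions can also be pooled: the sum of their score differences satisfies the inequality in (2), so Theorem 1(a) applies with the total gap. Repeated splits of one dataset do not provide this independence.

## 6 Conclusion

We determined the worst-case probability that the true correlations outrank a rival at every divergence. The extremal error is overconfidence in a single direction, and the threshold for winning on most test sets is about 0.846 nats. When independent replicates are available, pooling scores before ranking gives a much stronger guarantee than averaging ranks. All our results assume Gaussian labels, and the application of Theorem 1 to XLL also assumes exact reference marginals.

## References

- Ahmed, M., Ghazal, M., Mahadi, M., and Al-Naffouri, T. Y. Quadratic forms in Gaussian random variables: theoretical results and applications. arXiv:2605.09577, 2026.
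- Biane, P. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- Cover, T. M. On the competitive optimality of Huffman codes. *IEEE Trans. Inf. Theory*, 1991.
- Fissler, T. and Hoga, Y. How to compare copula forecasts? arXiv:2410.04165, 2024.
- Kwaśnicki, M. Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.*, 2019.
- Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Lichtendahl, K. C. and Winkler, R. L. Probability elicitation, scoring rules, and competition among forecasters. *Management Science*, 2007.
- Paindaveine, D. and Van Bever, G. Tyler shape depth. *Biometrika*, 2019.
- Rice, S. O. Distribution of quadratic forms in normal random variables: evaluation by numerical integration. *SIAM J. Sci. Stat. Comput.*, 1980.
- Rogers, L. C. G. Wiener–Hopf factorization of diffusions and Lévy processes. *Proc. London Math. Soc.*, 1983.
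- Royall, R. On the probability of observing misleading statistical evidence. *J. Amer. Statist. Assoc.*, 2000.
- Samandar, A. et al. Beyond the Kullback–Leibler divergence: the likelihood-ratio distribution as a detectability measure. arXiv:2610.17186, 2026.
- Skórski, M. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047, 2027.
- Székely, G. J. and Bakirov, N. K. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 2003.
- Tang, C. Simplex slicing: an asymptotically-sharp lower bound. *Adv. Math.*, 2024.
- Wang, C., Sun, S., and Grosse, R. Beyond marginal uncertainty: how accurately can Bayesian regression models estimate posterior predictive correlations? *AISTATS*, 2021.

## A Proof of the Comparison Theorem

We first write the tail probability as an average of angles along a contour. We then show that, among quadratic variables whose contours pass through a given point at a given level, single squares have the smallest and largest generating functions.

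### A.1 The Contour

After diagonalization, a nonconstant quadratic variable has the form
$$X=\text{const}+\sum_j\big(\tfrac12\alpha_jg_j^2+\beta_jg_j\big)$$
with independent standard normals $g_j$. Put $m=EX$. Let $\Lambda_\alpha$ be the measure with density $|v|/2$ between $0$ and $\alpha$, and let $\Lambda=\sum_j(\Lambda_{\alpha_j}+\tfrac12\beta_j^2\delta_{\alpha_j})$. Then
$$K(s)=ms+\sum_j\Big[-\frac{\log(1-\alpha_js)+\alpha_js}{2}+\frac{\beta_j^2s^2}{2(1-\alpha_js)}\Big]=ms+s^2\!\int\frac{d\Lambda(v)}{1-vs}.\tag{3}$$
The support of $\Lambda$ is the smallest interval $J$ containing $0$ and all the $\alpha_j$. For real $s\ne0$, $Ee^{sX}$ is finite exactly when $1/s\notin J$. Formula (3) extends $K$ analytically to nonreal $s$, and differentiating it gives
$$sK'(s)=K(s)+\int\frac{d\Lambda(v)}{(1/s-v)^2}.\tag{4}$$

Define
$$G(w)=\int\frac{d\Lambda(v)}{w-v},\qquad Q(w)=\int\frac{d\Lambda(v)}{|w-v|^2}.$$
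Note that $Q=\infty$ on $J$. Indeed, either $J$ is a nondegenerate interval on which $\Lambda$ dominates $|v|\,dv/2$, or $J=\{0\}$ and $\Lambda$ is an atom.

For $w\notin J$ we have $K(1/w)=(m+G(w))/w$. So $K(1/w)=-u$ is equivalent to
$$m+G(w)+uw=0.\tag{5}$$
For $u>0$, call a solution with $\operatorname{Im}w>0$ a *root at level $u$*. When $\operatorname{Im}w>0$, the imaginary part of (5) says exactly that $Q(w)=u$. For a root $w$, the point $s=1/\bar w$ has the same argument as $w$ and satisfies $K(s)=-u$.

**Lemma 6.** *Suppose $X$ takes both signs with positive probability. Then $K$ has a unique real minimizer $s_0$. With $I=-K(s_0)$, a root at level $u>0$ exists if and only if $u>I$, and it is unique. The corresponding point $s(u)$ is smooth in $u$, and $K'(s(u))\ne0$. Moreover, $s(u)\to s_0$ as $u\downarrow I$, and $|s(u)|\to\infty$ as $u\to\infty$.*

*Proof.* The function $K$ is strictly convex. It tends to $+\infty$ at a finite end of its real domain by (3), and at an infinite end because $X$ takes both signs. This gives $s_0$.

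*Uniqueness.* Let $w$ be a root. Suppose $w'\ne w$ also solves (5), with $\operatorname{Im}w'\ge0$ and $Q(w')\le u$. Subtracting the two equations gives $\int d\Lambda/((w-v)(w'-v))=u$. Hence
$$\int\Big|\frac1{w-v}-\frac1{\overline{w'}-v}\Big|^2d\Lambda=Q(w)+Q(w')-2u\le0.$$
This forces $w=\overline{w'}$, which is impossible.

*No root for $0<u\le I$.* There is a real $s'\ne0$ between $0$ and $s_0$ with $K(s')=-u$ and $s'K'(s')\le0$. By (4), $Q(1/s')\le u$. The previous argument with $w'=1/s'$ excludes a root.

*Existence for $u>I$.* At a root, $(\bar w-v)^2$ is never a positive real number, so $\operatorname{Re}\int(\bar w-v)^{-2}d\Lambda<Q(w)=u$. By (4), $K'(s)\ne0$. Thus the set of levels with a root is open, and $s(u)$ is smooth on it.

Since $K''(s_0)>0$, we can write $K=-I+\zeta^2$ near $s_0$, where $\zeta$ is conformal, and is real and increasing on the real axis. Then $s=\zeta^{-1}(i\sqrt{u-I})$ provides a root for $u$ slightly above $I$, and it tends to $s_0$.

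At any root, Cauchy–Schwarz gives $|G(w)|^2\le u\Lambda(\mathbb R)$. So by (5),
$$|w|\le|m|/u+\sqrt{\Lambda(\mathbb R)/u}.\tag{6}$$
Suppose levels with roots converge to some $u>I$. By (6), a subsequence of their roots converges to a point $w$. Fatou's lemma gives $Q(w)\le u$, so $w\notin J$ and $w$ solves (5). It cannot be real, since then $K(1/w)=-u<\min K$.

The set of levels with a root is therefore nonempty, open and closed in $(I,\infty)$, so it equals $(I,\infty)$. Finally, (6) gives $|s(u)|\to\infty$. $\square$

Define $\theta_X(u)=\arg s(u)\in(0,\pi)$ for $u>I$, and $\theta_X(u)=0$ for $0<u\le I$. If $EX<0$, then $s_0>0$ and $\theta_X$ is continuous.

**Lemma 7.** *If $EX<0$ and $P(X>0)>0$, then*
$$P(\bar X_T>0)=\frac1\pi\int_0^\infty\theta_X(u)\,Te^{-Tu}\,du.$$

*Proof.* Since $\bar X_T$ has no atoms, Laplace inversion gives
$$P(\bar X_T>0)=\lim_{R\to\infty}\frac1\pi\operatorname{Im}\int_{s_0}^{s_0+iR}e^{TK(s)}\frac{ds}s.$$
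For large $u$, choose $R$ with $|s_0+iR|=|s(u)|$. By Cauchy's theorem, we may replace the segment by the curve $s(\cdot)$ from $s_0$ to $s(u)$, followed by the arc of the circle $|s|=|s(u)|$ in the upper half-plane from $s(u)$ to $s_0+iR$.

The integral over the arc vanishes in the limit if $\operatorname{Re}K\to-\infty$ uniformly on it. By (3), uniformly as $|s|\to\infty$ in the upper half-plane,
$$K(s)=\tfrac12\tau^2s^2+m's-\tfrac d2\log|s|+O(1).$$
Here $\tau^2=\sum_{\alpha_j=0}\beta_j^2$, the constant $m'$ is real, and $d$ is the number of nonzero $\alpha_j$.

- If $\tau^2>0$, then $K(s(u))<0$ forces $\arg s(u)\to\pi/2$. The argument then tends to $\pi/2$ on the whole arc, so $\operatorname{Re}K\to-\infty$ there.
- If $\tau=0$, then $d\ge1$. Since $\operatorname{Re}s$ is monotone along the arc, $\operatorname{Re}K$ exceeds the larger of its endpoint values by at most $O(1)$. Those values are $-u$ and $-\frac d2\log|s(u)|+O(1)$, and both tend to $-\infty$.

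Along the curve, $\operatorname{Im}(e^{TK}ds/s)=e^{-Tu}d\theta_X(u)$. Integration by parts completes the proof. $\square$

### A.2 Matching a Root with a Single Square

**Lemma 8.** *Fix $u>0$ and let $x$ be real. The variable $Y_x$ has a root at level $u$ if and only if $c_-(u)<x<c_+(u)$. The argument $\vartheta_u(x)$ of this root is strictly increasing in $x$. For $a>0$, the variables $aY_x$ and $-aY_x$ have roots for the same values of $x$, with arguments $\vartheta_u(x)$ and $\pi-\vartheta_u(x)$.*

*Proof.* If $k_x(s)=-u$ with $\operatorname{Im}s>0$, then $x\operatorname{Im}s=\arg(1+s)>0$, so $x>0$. For $x>0$, Lemma 6 applies with $I=h(x)$, which proves the first claim. Implicit differentiation of $k_x(s)=-u$ gives
$$\vartheta_u'(x)=\operatorname{Im}\Big(\frac1s\frac{ds}{dx}\Big)=\operatorname{Im}\frac{-1}{x-(1+s)^{-1}}>0,$$
because $x-(1+s)^{-1}$ lies in the upper half-plane. The last claim follows from the substitutions $s\mapsto s/a$ and $s\mapsto-\bar s/a$. $\square$

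**Lemma 9.** *Let $w$ be a root of $X$ at level $u$. There are $a_\pm>0$ and real numbers $x_\pm$ such that $w$ is also a root of $a_-Y_{x_-}$ and of $-a_+Y_{x_+}$ at level $u$, and*
$$k_{x_-}(a_-s)\ \le\ K(s)\ \le\ k_{x_+}(-a_+s)\qquad\text{for all }s\ge0.$$

*Proof.* The integral $\int|w-v|^{-2}d\Lambda_\alpha$ increases continuously and strictly from $0$ to $\infty$ as $\alpha$ moves from $0$ to either $+\infty$ or $-\infty$. Choose $a_\pm>0$ so that it equals $u$ at $\alpha=-a_-$ and at $\alpha=a_+$.

The variables $a_-Y_x$ and $-a_+Y_x$ have measures $\Lambda_{-a_-}$ and $\Lambda_{a_+}$ in (3). Both therefore satisfy the imaginary part of (5) at $w$. Their means are nonconstant affine functions of $x$, so we can choose $x_\pm$ to satisfy the real part as well.

Let $\nu,\nu_-,\nu_+$ be the probability measures obtained by multiplying $\Lambda,\Lambda_{-a_-},\Lambda_{a_+}$ by $1/(u|w-v|^2)$. We claim that
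$$\nu_-\le\nu\le\nu_+\quad\text{in stochastic order.}\tag{7}$$
Write $J=[-A_-,A_+]$. Since $\Lambda\ge\Lambda_{A_+}$ and $Q(w)=u$, we have $A_+\le a_+$. The inequality $\nu(-\infty,t]\ge\nu_+(-\infty,t]$ then holds in each of three ranges:

- for $t<0$, because the right side is zero;
- for $0\le t<A_+$, because $\Lambda\ge\Lambda_{A_+}$;
- for $t\ge A_+$, because the left side is one.

This proves $\nu\le\nu_+$. The proof of $\nu_-\le\nu$ is its mirror image.

Now take a real $t>A_+$. Using (5) and then $u=Q(w)$,
$$\begin{aligned}
m+G(t)+ut&=G(t)-G(w)+u(t-w)\\
&=(t-w)\int\Big[\frac1{|w-v|^2}-\frac1{(t-v)(w-v)}\Big]d\Lambda(v)\\
&=u|t-w|^2\int\frac{d\nu(v)}{t-v}.
\end{aligned}$$
Dividing by $t$ gives
$$K(1/t)=-u+\frac{u|t-w|^2}{t}\int\frac{d\nu(v)}{t-v}.\tag{8}$$
The same identity, with the same $u$ and $w$, holds for $a_-Y_{x_-}$ with $\nu_-$ when $t>0$. It holds for $-a_+Y_{x_+}$ with $\nu_+$ when $t>a_+$.

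The function $v\mapsto1/(t-v)$ is increasing on $(-\infty,t)$. So (7) and (8) give the lower bound when $1/s>A_+$ and the upper bound when $1/s>a_+$. For all other $s>0$, the larger side of the required inequality is $+\infty$. At $s=0$ all three functions vanish. $\square$

### A.3 Proof of Theorem 5

(i) The variable $Y_x$ satisfies the assumptions of Lemma 7, and its $T$-fold average is positive with probability $F_T(x)$. Hence $\theta_X(u)>\theta_{Y_x}(u)$ for some $u$. In particular, $X$ has a root at level $u$.

Take $a=a_-$ and $x'=x_-$ from Lemma 9. Then $K(s)\ge k_{x'}(as)$ for $s\ge0$, and $\vartheta_u(x')=\theta_X(u)$. Derivatives at zero give $a(x'-1)/2\le EX<0$, so $x'<1$. If $u>h(x)$, then $\vartheta_u(x')>\vartheta_u(x)$, and Lemma 8 gives $x'>x$. If $u\le h(x)$, then Lemma 8 gives $x\le c_-(u)<x'$.

(ii) Put $Z=-Y_x$, whose $T$-fold average is positive with probability $1-F_T(x)$. By Lemma 7, $\theta_X(u)<\theta_Z(u)$ for some $u$, and necessarily $u>h(x)$.

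We may assume $u>I$, where $I=-\min K$. Indeed, if $u\le I$, then $I>h(x)$ and so $\theta_Z(I)>0=\theta_X(I)$. By continuity, a level slightly above $I$ can replace $u$.

Take $a=a_+$ and $x'=x_+$ from Lemma 9. Then $K(s)\le k_{x'}(-as)$ for $s\ge0$, and
$$\pi-\vartheta_u(x')=\theta_X(u)<\theta_Z(u)=\pi-\vartheta_u(x).$$
Lemma 8 gives $x'>x$. $\square$

## B Examples with Shared Marginals

*Proof of Proposition 2.* For a single batch, simultaneous diagonalization writes $L$ as a sum of independent variables distributed as $L_{c_j}$, where the $c_j$ are the eigenvalues of $C'^{-1}C$. Each term has mean $h(c_j)$ and variance $(c_j-1)^2/2$.

For (i), give the first two points correlation $1-\varepsilon$ under $C$ and $1-\varepsilon/c$ under $C'$. Set all other correlations to zero. The eigenvalues are $c$, $(2-\varepsilon)/(2-\varepsilon/c)$, and $b-2$ ones. Let $\varepsilon\to0$.

For (ii), let all off-diagonal entries of $C$ equal $(c-1)/(b-1)$. The eigenvalues are $c$ and $b-1$ copies of $1-(c-1)/(b-1)$. Let $b\to\infty$.

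In both cases, $L$ is $L_c$ plus a remainder whose mean and variance tend to zero, uniformly for $c$ in compact subsets of $(0,\infty)$. Since $h$ is strictly monotone near $c_\pm(\kappa)$, the intermediate value theorem lets us take $c\to c_\pm(\kappa)$ while keeping the gap exactly $\kappa$. The limit laws have no atoms, so the win probabilities converge to the two bounds. $\square$

*Proof of Proposition 10.* Let $\rho=1-\lambda$ and $y_i=\sqrt\rho\,g+\sqrt{1-\rho}\,g_i$, with all normals independent. For $0<r\le\rho$, let model $r$ have exact marginals and all correlations equal to $r$. Its smallest eigenvalue is $1-r\ge\lambda$.

Partition the test set into blocks of size $b$. All correlations within a model are tied, so these blocks are a valid choice of top-correlated batches under every reference model.

For a block $B$, put $U=(\sum_{i\in B}y_i)^2/b$ and $V=\|y_B\|^2-U$. Let $\bar U$ and $\bar V$ be their averages over the blocks. The score $S(r)$ of model $r$ satisfies
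$$2S'(r)=\frac{(b-1)\big(\bar U-1-(b-1)r\big)}{(1+(b-1)r)^2}-\frac{\bar V-(b-1)(1-r)}{(1-r)^2}.$$
Since $E\bar U=1+(b-1)\rho$ and $E\bar V=(b-1)(1-\rho)$, the expected score is strictly increasing on $(0,\rho]$.

As $n\to\infty$, the law of large numbers conditional on $g$ gives $\bar U\to b\rho g^2+1-\rho$ and $\bar V\to(b-1)(1-\rho)$ almost surely. So $S'(\rho)$ converges to a positive multiple of $g^2-1$, and
$$p_n:=P(S'(\rho)<0)\to P(g^2<1)>\tfrac12.$$

Fix any $n$ with $p_n>1/2$, and take the candidates $r_j=\rho-j\varepsilon$ for $j=0,\dots,M-1$. Their expected XLL worsens with $j$. Almost surely $S'(\rho)\ne0$. As $\varepsilon\to0$, the rank of candidate $j$ therefore converges to $M-1-j$ if $S'(\rho)<0$, and to $j$ otherwise. Its expected rank converges to
$$p_n(M-1-j)+(1-p_n)j,$$
which is strictly decreasing in $j$. For small $\varepsilon$, expected XLLR thus improves with $j$, and the oracle comes last. $\square$
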